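# A Short Proof of the Stochastic Expansion for Additive Regression With Densities as Responses

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Han, Müller, and Park (2020) fit an additive model to transformed density responses by smooth backfitting and obtain a uniform stochastic expansion of the component estimators. We give a short, self-contained proof. It works in the supremum norm, compares each estimator with a local average of its target, and derives the design-dependent bias from a covariance identity that is exact at the boundary. The setting is theirs: regular response densities, a Lipschitz transformation, smooth kernels and components, predictor bandwidths of order $n^{-1/5}$, and a joint predictor density with positive, continuously differentiable bivariate marginals. To make the bias terms well defined, we recenter their defining equations and condition on the within-subject sample sizes when these are dependent. The remainder is shown to be negligible up to the boundary. The same lemmas yield convergence of the algorithm and, under further bandwidth and continuity conditions, asymptotic normality.

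**KEYWORDS:** Additive models; Boundary bias; Integral equations; Random densities; Smooth backfitting.

## 1. Introduction

We study the regression of a random density $f$ on a vector $\mathbf X\in[0,1]^d$, where each density is seen only through a sample that it generates. Han, Müller, and Park (2020), henceforth HMP, estimate the densities, map them to $L_2$ by a transformation of the type introduced by Petersen and Müller (2016), and fit an additive model. Their central result, Theorem 2, decomposes the error of each fitted component into a kernel average of the noise, a term due to density estimation, and two smoothing biases. Our aim is a simpler proof of this expansion. We also prove their results on the algorithm and on asymptotic normality, with two corrections described in Section 3.

The established analysis of smooth backfitting originates with Mammen, Linton, and Nielsen (1999). It shows that a product of projections is a contraction in $L_2$, expands the stochastic and deterministic parts of the estimator separately, and then passes to uniform bounds. Refinements and extensions include Mammen and Park (2005), Jeon and Park (2020) for Hilbertian responses, and Jeon and Van Bever (2022) for imperfectly observed variables. Hiabu, Mammen, and Meyer (2022) simplify the theory of the local linear estimator by viewing it as a projection of the data. Kim and Choi (2026) state a uniform expansion for the local linear estimator when the joint density is bounded away from zero. Neither of these two works treats the design bias of the local constant estimator used by HMP. We have not seen the online supplement of HMP, so our comparison is with the approach outlined in their article and with this literature.

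Our proof rests on three observations.

1. With the constraints built in, the estimator solves one linear equation whose operator converges in the supremum norm to an invertible limit. Projection theory, the passage from $L_2$ to uniform bounds, and a separate determination of additive constants are not needed.
2. If the estimator is compared with a local average of its target, all design bias terms become local covariances. First-order Taylor expansions suffice for them, and no boundary terms have to be computed and cancelled.
3. After this comparison, a bound that uses only the size of the summands controls every remaining average over subjects.

Several ingredients are borrowed. Treating smooth backfitting as an integral equation of the second kind is a known approach; see Mammen and Yu (2009) and Lee, Mammen, and Park (2012). Its relation to ordinary backfitting with double smoothing is studied by Huang and Yu (2019). Writing the propagated noise as a sum of errors with bounded weights follows Mammen, Linton, and Nielsen (1999) and Mammen and Park (2005). The covariance identity is the law of total covariance, familiar from the two-step Gibbs sampler (Liu, Wong, and Kong 1994). For the algorithm we use the classical eigenvalue argument for Gauss–Seidel iteration (Reich 1949), whose relevance to backfitting is explained in Buja, Hastie, and Tibshirani (1989). Our contribution is the choice of comparison function, the resulting bias calculation, and their combination into a short proof. We also give an identifiability argument that does not require $\mathbf X$ to have full support.

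Section 2 describes the model and estimator, and Section 3 states the results. Complete proofs are in the Appendix.

## 2. Model and Estimation

### 2.1. Additive Density Regression Model

Let $d\ge2$ and let $\Psi$ map densities on $[0,1]$ into $L_2[0,1]$. The triples $(\mathbf X_i,f_i,(Y_{i,\ell})_{\ell\ge1})$ are iid. Given $(\mathbf X_i,f_i)$, the $Y_{i,\ell}$ are iid with density $f_i$. One observes $\mathbf X_i$ and $Y_{i,1},\dots,Y_{i,N_i}$ for $1\le i\le n$. The model is

$$
\Psi(f_i)(u)=g_0(u)+\sum_{j=1}^d g_j(u,X_{i,j})+\varepsilon_i(u),\tag{2.1}
$$

with $E(\varepsilon_i(u)\mid\mathbf X_i)=0$ and $Eg_j(u,X_j)=0$ for $j\ge1$. We write $p_j$ and $p_{jk}$ for the densities of $X_j$ and $(X_j,X_k)$. Integrals without limits are over $[0,1]$.

### 2.2. Estimation

Take kernels $\kappa,\omega,K$ and bandwidths $b,h_0,h_1,\dots,h_d$. With $\kappa_b=b^{-1}\kappa(\cdot/b)$, the responses are estimated by

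$$
\hat f_i=\frac{\check f_i}{\int\check f_i},\qquad 
\check f_i(v)=\frac{N_i^{-1}\sum_{\ell=1}^{N_i}\kappa_b(v-Y_{i,\ell})}{\int\kappa_b(v-y)\,dy}.
$$

Smoothing in $u$ and in the predictors uses

$$
S\phi(u)=\frac{\int\omega((u-v)/h_0)\phi(v)\,dv}{\int\omega((u-v)/h_0)\,dv},\qquad
K_j(x,z)=\frac{K((x-z)/h_j)}{\int K((t-z)/h_j)\,dt}.
$$

For variables $V_1,\dots,V_n$, let $P_nV=n^{-1}\sum_iV_i$. Define

$$
\hat p_j(x)=P_nK_j(x,X_j),\qquad \hat p_{jk}(x,y)=P_n[K_j(x,X_j)K_k(y,X_k)],
$$

and let $\hat P_jV(x)=\hat p_j(x)^{-1}P_n[K_j(x,X_j)V]$ be the Nadaraya–Watson smoother. With $Z_i=S\Psi(\hat f_i)$, the estimator of HMP solves, for each $u$ and $1\le j\le d$,

$$
\hat g_j(u,x)=(\hat P_j-P_n)[Z(u)](x)-\sum_{k\ne j}\int\hat g_k(u,y)\frac{\hat p_{jk}(x,y)}{\hat p_j(x)}\,dy,\tag{2.2}
$$

$$
\int\hat g_j(u,x)\hat p_j(x)\,dx=0.\tag{2.3}
$$

The backfitting algorithm starts from square integrable $\hat g_j^{[0]}(u,\cdot)$ satisfying (2.3). In cycle $r$ it computes $\hat g_j^{[r]}$ from the right side of (2.2), inserting $\hat g_k^{[r]}$ for $k<j$ and $\hat g_k^{[r-1]}$ for $k>j$.

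## 3. Theoretical Results

Let $\mathcal G(r)$ consist of the differentiable densities $\phi$ with bounded derivative and $r^{-1}\le\phi\le r$. The assumptions carry the same labels as in HMP.

**(N)** The vector $(N_1,\dots,N_n)$ is independent of all $\mathbf X_i,f_i,Y_{i,\ell}$. For sequences $m<M$ tending to infinity, $P(m\le N_i\le M\text{ for all }i)\to1$.

**(T)** The norms $\|f_i\|_\infty$, $\|1/f_i\|_\infty$, $\|f_i'\|_\infty$ and $\|\Psi(f_i)\|_\infty$ are at most a constant $r_0$. For each $r$, the map $\Psi$ is Lipschitz on $\mathcal G(r)$ for the supremum norm.

**(K)** The kernels $K,\omega,\kappa$ are symmetric Lipschitz probability densities supported on $[-1,1]$, and $\kappa$ is differentiable.

**(B)** We have $h_j\asymp n^{-1/5}$ for $j\ge1$, $h_0\asymp n^{-\alpha_0}$ and $m\asymp n^{\alpha_1}$ with $\alpha_0,\alpha_1>0$. Moreover, $b\to0$ and $mb/\log M\to\infty$.

**(J)** The vector $\mathbf X$ has a Lebesgue density. Each $p_{jk}$ is positive and continuously differentiable on $[0,1]^2$.

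**(C)** Each $g_j$, $j\ge1$, is twice continuously differentiable on $[0,1]^2$.

Two conditions that are implicit in HMP have been written out. Smoothness of $\kappa$ is what allows (T) to be applied to $\hat f_i$. The joint density, which HMP use throughout, need not be bounded or fully supported, but its existence matters. For example, if $\mathbf X$ is uniform on $\{\mathbf x\in[0,1]^5:\sum_jx_j=5/2\}$, the conditions on $p_{jk}$ hold, yet the components $x_j-1/2$ cannot be distinguished from zero.

The moment condition (M) of HMP is omitted because (T) and (C) imply

$$
\|\varepsilon_i\|_\infty\le 2r_0+\sum_j\|g_j\|_\infty .\tag{3.1}
$$

We begin with the existence and computation of the estimator.

**Theorem 1.** *Assume (K), (J) and $h_j\asymp n^{-1/5}$ for $j\ge1$. There are constants $C_1<\infty$ and $\tau\in(0,1)$ such that the following holds with probability tending to one. For every $u$, the system (2.2)–(2.3) has a unique solution, and for all $r\ge1$,*

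$$
\max_j\|\hat g_j^{[r]}(u,\cdot)-\hat g_j(u,\cdot)\|_\infty\le C_1\tau^r\max_k\|\hat g_k^{[0]}(u,\cdot)-\hat g_k(u,\cdot)\|_2 .
$$

*If (N), (T) and (B) also hold, then for a constant $C_2$, with probability tending to one, for all $u$, $j$ and $r\ge0$,*

$$
\int(\hat g_j^{[r]}-\hat g_j)^2p_j\le C_2\tau^{2r}\Big(1+\sum_k\int(\hat g_k^{[0]})^2p_k\Big).\tag{3.2}
$$

HMP state (3.2) without listing (T). For a zero starting value, however, (3.2) asserts that $\hat g_j$ is bounded in $L_2$, which requires some control of the responses. We prove this form only under (T).

We next define the terms of the expansion. Let

$$
a_n=b+\sqrt{\frac{\log M}{mb}},\qquad h_+^2=\sum_{j=1}^dh_j^2,\qquad \mu_2=\int_{-1}^1t^2K(t)\,dt,
$$

and $\mu_{0,j}(x)=\int K_j(x,z)\,dz$. Write $\bar\mu_{\ell,j}(x)$ for the $\ell$th moment of $(z-x)/h_j$ under the density $K_j(x,\cdot)/\mu_{0,j}(x)$, and put $v_j=\bar\mu_{2,j}-\bar\mu_{1,j}^2$. Similarly, $\bar\lambda_\ell(u)$ is the $\ell$th moment of $(v-u)/h_0$ under the weights defining $S\phi(u)$. Superscripts $(r,s)$ denote partial derivatives.

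The noise term and the local bias are

$$
\tilde g_j^{A,1}(u,x)=\hat P_j[S\varepsilon(u)](x),
$$

$$
\begin{aligned}
\gamma_j={}&h_0\bar\lambda_1g_j^{(1,0)}+h_j\bar\mu_{1,j}g_j^{(0,1)}+\tfrac12h_0^2\bar\lambda_2g_j^{(2,0)}\\
&+h_0h_j\bar\lambda_1\bar\mu_{1,j}g_j^{(1,1)}+\tfrac12h_j^2\bar\mu_{2,j}g_j^{(0,2)}.
\end{aligned}
$$

With $\delta_{ni}=S(\Psi(\hat f_i)-\Psi(f_i))$, define

$$
\tilde\Delta_j^A(u,x,C)=\frac1n\sum_{i=1}^nE\left[\left(\frac{K_j(x,X_{i,j})}{\mu_{0,j}(x)p_j(x)}-1\right)\delta_{ni}(u)\,1(\|\delta_{ni}\|_\infty\le Ca_n)\right].
$$

HMP write this expression for a generic $\delta_n$, and for iid $N_i$ the two definitions coincide. Since (N) does not require iid $N_i$, a convention is needed. We average over $i$, and if the $N_i$ are dependent we take the expectation conditionally on $(N_1,\dots,N_n)$.

The design bias is built from

$$
\begin{aligned}
\tilde\Delta_j^B(u,x)={}&h_j^2v_j(x)g_j^{(0,1)}(u,x)\frac{p_j'(x)}{p_j(x)}+\mu_2\sum_{k\ne j}h_k^2\int g_k^{(0,1)}(u,y)\frac{p_{jk}^{(0,1)}(x,y)}{p_j(x)}\,dy,\\
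\nu_j(u)={}&\mu_2h_j^2\int g_j^{(0,1)}(u,y)p_j'(y)\,dy .
\end{aligned}
$$

Let $\mathcal B$ be the space of $d$-tuples of continuous functions on $[0,1]$, with the supremum norm. Define

$$
(Q\eta)_j(x)=\sum_{k\ne j}\int q_{jk}(x,y)\eta_k(y)\,dy,\qquad q_{jk}(x,y)=\frac{p_{jk}(x,y)}{p_j(x)}-p_k(y).
$$

Lemma 1 shows that $I+Q$ is invertible on $\mathcal B$. For each $u$, set

$$
\Delta^A=(I+Q)^{-1}\tilde\Delta^A,\qquad \Delta^B=(I+Q)^{-1}\Big(\tilde\Delta_j^B-\sum_{k\ne j}\nu_k\Big)_{j=1}^d.\tag{3.3}
$$

HMP instead specify these functions by

$$
\Delta_j(x)+\sum_{k\ne j}\int\Delta_k(y)\frac{p_{jk}(x,y)}{p_j(x)}\,dy=\tilde\Delta_j(x),\qquad \int\Delta_j^Ap_j=0,\qquad\int\Delta_j^Bp_j=\nu_j.\tag{3.4}
$$

Every solution of (3.4) satisfies (3.3), so the definitions agree whenever theirs applies. But (3.4) can be slightly inconsistent. Integrating its first equation against $p_j$ requires two quantities to vanish, namely $\int\tilde\Delta_j^Ap_j$ and $h_j^2\int(v_j-\mu_2)g_j^{(0,1)}p_j'$. Because of boundary effects, these are in general only $O(h_+a_n)$ and $O(h_+^3)$.

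Since $\int(Q\eta)_jp_j=0$, the functions (3.3) satisfy (3.4) up to errors of these two orders. Any other functions satisfying (3.4) up to $o(a_n+h_+^2)$ differ from (3.3) by $o(a_n+h_+^2)$, and may equally be used in the main result.

**Theorem 2.** *Assume (N), (T), (K), (B), (J) and (C), and define $\Delta^A,\Delta^B$ by (3.3). There is a constant $C_0$ such that, for every fixed $C\ge C_0$ and every $j$,*

$$
\sup_{u,x\in[0,1]}\big|\hat g_j-g_j-\tilde g_j^{A,1}-\Delta_j^A(\cdot,\cdot,C)-\Delta_j^B-\gamma_j\big|(u,x)=o_p(a_n+h_+^2+h_0^2).
$$

The remainder in HMP is $r_{nj}+o_p(h_0^2)+O_p(n^{-1/2}\sqrt{\log n})$, where $r_{nj}$ is $O_p(a_n+h_+^2)$ everywhere and $o_p(a_n+h_+^2)$ for $x\in[2h_j,1-2h_j]$. Theorem 2 implies their statement and extends the smaller bound to all $x\in[0,1]$.

For the limit distribution we need one more assumption.

**(M′)** For each $j$, the map $(v,v',x)\mapsto E(\varepsilon(v)\varepsilon(v')\mid X_j=x)$ is continuous at all points with $v=v'$.

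Suppose that $n^{1/5}h_j\to c_j\in(0,\infty)$ for $j\ge1$ and $n^{1/5}h_0\to c_0\in[0,\infty)$. Define $\beta$ in the same way as $\Delta^B$, with each $h_k$ replaced by $c_k$ and each $v_k$ by $\mu_2$. The corresponding version of (3.4) is consistent, so this is the $\beta$ of HMP. Let $\lambda_2=\int_{-1}^1t^2\omega(t)\,dt$ and $\sigma_j^2(u,x)=E(\varepsilon(u)^2\mid X_j=x)$.

**Theorem 3.** *Assume the conditions of Theorem 2, (M′), these bandwidth limits, and $n^{2/5}a_n\to0$. For fixed $u,x_1,\dots,x_d\in(0,1)$, the variables $n^{2/5}(\hat g_j-g_j)(u,x_j)$ converge jointly to independent normal variables with means and variances*

$$
\Big(\tfrac12c_0^2\lambda_2g_j^{(2,0)}+\tfrac12c_j^2\mu_2g_j^{(0,2)}+\beta_j\Big)(u,x_j)
\qquad\text{and}\qquad
\frac{\sigma_j^2(u,x_j)}{c_jp_j(x_j)}\int_{-1}^1K^2 .
$$

The factor $c_j^{-1}$ is missing from the variance printed in HMP.

## Appendix: Proofs

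Write $h=n^{-1/5}$ and $s_n=\sqrt{(\log n)/n}$, so that $s_n=o(h^2)$. Throughout, $n$ is large. The following facts are immediate from (K).

- We have $\int K_j(x,z)\,dx=1$ and $0\le K_j=O(h^{-1})$, with $K_j(x,z)=0$ for $|x-z|>h_j$.
- We have $1/2\le\mu_{0,j}\le2$ and $0\le v_j\le1$. On $[2h_j,1-2h_j]$, $\mu_{0,j}=1$, $\bar\mu_{1,j}=0$ and $v_j=\mu_2$.
- The function $K_j(\cdot,z)$ has Lipschitz constant $O(h^{-2})$. The function $S\phi$ is bounded by $\|\phi\|_\infty$ and has Lipschitz constant $O(h_0^{-2}\|\phi\|_\infty)$.

We may take the $N_i$ to be independent. Indeed, conditioning on them leaves the law of the other variables unchanged and makes them constants, which lie in $[m,M]$ with probability tending to one. All bounds below are uniform over such constants.

We use the Riesz–Schauder theorem, which says that every nonzero spectral value of a compact operator on a complex Banach space is an eigenvalue. For this purpose elements of $\mathcal B$ may be complex valued.

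### A.1. Auxiliary Results

Let $\langle\eta,\zeta\rangle=\sum_j\int\eta_j\bar\zeta_jp_j$.

**Lemma 1.** *Under (J), $\langle(I+Q)\eta,\eta\rangle>0$ for all nonzero $\eta\in\mathcal B$, and $I+Q$ has a bounded inverse on $\mathcal B$.*

*Proof.* By the definition of $Q$,

$$
\langle(I+Q)\eta,\eta\rangle=\operatorname{var}\Big(\sum_j\eta_j(X_j)\Big)+\sum_j|E\eta_j(X_j)|^2 .
$$

Suppose this vanishes. By taking real and imaginary parts, we may assume that $\eta$ is real. Then each $\eta_j(X_j)$ has mean zero and $\sum_k\eta_k(X_k)=0$ almost surely. Conditioning on $X_j$ gives $\eta_j=-(Q\eta)_j$, so $\eta_j$ is continuously differentiable.

The set $\{\mathbf x:\sum_k\eta_k(x_k)=0,\ \eta_j'(x_j)\ne0\}$ meets each line parallel to the $j$th axis in isolated points. By Fubini's theorem it has Lebesgue measure zero. Since $\mathbf X$ has a density, $\eta_j'(X_j)=0$ almost surely. As $p_j>0$, the function $\eta_j$ is constant, and hence zero.

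Thus $-1$ is not an eigenvalue of $Q$. The kernels $q_{jk}$ are continuous, so $Q$ is compact and $I+Q$ is invertible. ∎

The next lemma is the standard combination of Bernstein's inequality with a grid.

**Lemma 2.** *Let $R\ge\max(N,2)$, $B\ge1$ and $a>0$. Let $\xi_1,\dots,\xi_N$ be independent random functions on $[0,1]^2$ with $|\xi_i|\le B$, $E\xi_i(t)^2\le\sigma^2$ and Lipschitz constant at most $R^a$. With probability at least $1-2R^{-2}$,*

$$
\sup_t\Big|\frac1N\sum_i(\xi_i(t)-E\xi_i(t))\Big|\le C_a\Big(\sigma\sqrt{\frac{\log R}{N}}+\frac{B\log R}{N}\Big),
$$

*where $C_a$ depends only on $a$.*

*Proof.* At a fixed $t$, Bernstein's inequality bounds the absolute centered average by $\sigma\sqrt{2s/N}+Bs/N$, except with probability $2e^{-s}$. Apply this with $s=(2a+6)\log R$ on an $R^{-a-1}$-net of at most $R^{2a+4}$ points. Passing from the net to the square adds at most $2/R\le2B/N$. ∎

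Except in Lemma 4, we only need the case $N=R=n$ and $\sigma=B$, which gives

$$
\sup_t|P_n\xi(t)-EP_n\xi(t)|=O_p(Bs_n).\tag{A.1}
$$

The Lipschitz constants in our applications are polynomial in $n$, by the facts listed above and (B).

Define $\hat q_{jk}$ and $\hat Q$ like $q_{jk}$ and $Q$, with $\hat p_j,\hat p_{jk}$ in place of $p_j,p_{jk}$.

**Lemma 3.** *Assume (K), (J) and $h_j\asymp h$. Then*

$$
\sup_x|\hat p_j-\mu_{0,j}p_j|=o_p(1),\qquad \sup_x\int|\hat q_{jk}(x,y)-q_{jk}(x,y)|\,dy=o_p(1).
$$

*There are events $\mathcal E_n$, determined by the predictors and with $P(\mathcal E_n)\to1$, on which $1/\hat p_j$, $|\hat q_{jk}|$ and $\|(I+\hat Q)^{-1}\|$ are bounded by a constant. Moreover,*

$$
\|(I+\hat Q)^{-1}-(I+Q)^{-1}\|=o_p(1).
$$

*Proof.* By (A.1) with $B=O(h^{-2})$ and the continuity of the densities, we have, uniformly,

$$
\hat p_j=\mu_{0,j}p_j+o_p(1),\qquad \hat p_{jk}(x,y)=\mu_{0,j}(x)\mu_{0,k}(y)p_{jk}(x,y)+o_p(1).
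$$

The factor $\mu_{0,j}(x)$ cancels in the ratio, so that $\hat q_{jk}(x,y)=\mu_{0,k}(y)q_{jk}(x,y)+o_p(1)$ uniformly. Since $\int|\mu_{0,k}-1|=O(h)$, the second assertion follows, and with it $\|\hat Q-Q\|=o_p(1)$. Now use Lemma 1 and the continuity of inversion. ∎

**Lemma 4.** *Assume (N), (T), (K) and (B). There is a constant $C_0$ such that the events $\mathcal A_i=\{\|\Psi(\hat f_i)-\Psi(f_i)\|_\infty\le C_0a_n\}$ satisfy $\sum_iP(\mathcal A_i^c)\to0$.*

*Proof.* Condition on $f_i$ and on $N_i\in[m,M]$. Apply Lemma 2 to the functions $\kappa_b(\cdot-Y_{i,\ell})$, with $R=nM$ and with $B$ and $\sigma^2$ of order $b^{-1}$. By (B), $\log R=O(\log M)$, and the Lipschitz constants are $O(b^{-2})=O(R^2)$.

The denominator of $\check f_i$ is at least $1/2$. The conditional mean of $\check f_i(v)$ is a local average of $f_i$, and so lies within $r_0b$ of $f_i(v)$. Therefore, except with probability $2(nM)^{-2}$, we have $\|\check f_i-f_i\|_\infty=O(a_n)$ with a nonrandom constant.

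It follows that $\int\check f_i=1+O(a_n)$, that $\|\hat f_i-f_i\|_\infty=O(a_n)$, and that $\hat f_i\in\mathcal G(2r_0)$. Condition (T) now gives $\mathcal A_i$ for a suitable $C_0$. Finally, independence of the $N_i$ and (N) imply

$$
\sum_iP(N_i\notin[m,M])\le-\log P(m\le N_i\le M\text{ for all }i)\to0. \qquad ∎
$$

The last lemma contains the bias calculation. Define the averaging operators

$$
T_j\phi(x)=\frac{\int K_j(x,z)\phi(z)\,dz}{\mu_{0,j}(x)},\qquad U_j\phi(z)=\int K_j(x,z)\phi(x)\,dx,
$$

and the local covariance $\operatorname{cov}_j(\phi,\psi)=T_j(\phi\psi)-(T_j\phi)(T_j\psi)$.

**Lemma 5.** *Assume (K) and $h_j\asymp h$. Let $\phi,\psi$ range over a family of functions with uniformly bounded and equicontinuous derivatives. Uniformly over this family and over $x\in[0,1]$,*

$$
\operatorname{cov}_j(\phi,\psi)(x)=h_j^2v_j(x)\phi'(x)\psi'(x)+o(h^2),\tag{A.2}
$$

$$
\int\psi\,(\phi-U_jT_j\phi)=\int\mu_{0,j}\operatorname{cov}_j(\phi,\psi)=\mu_2h_j^2\int\phi'\psi'+o(h^2).\tag{A.3}
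$$

*Proof.* For $|z-x|\le h_j$ we have $\phi(z)=\phi(x)+\phi'(x)(z-x)+o(h)$, and likewise for $\psi$. Constants do not affect a covariance, which proves (A.2).

Fubini's theorem and $\int K_j(x,z)\,dx=1$ give

$$
\int\psi\phi=\int\mu_{0,j}\,T_j(\phi\psi),\qquad \int\psi\,U_jT_j\phi=\int\mu_{0,j}\,(T_j\psi)(T_j\phi).
$$

Subtracting yields the first equality in (A.3). The second follows from (A.2), because $\mu_{0,j}v_j$ is bounded and equals $\mu_2$ outside a set of length $O(h)$. ∎

### A.2. Proof of Theorem 1

Fix $u$ and work on $\mathcal E_n$. Any integrable solution of (2.2) is continuous. Since $\int\hat p_{jk}(x,y)\,dx=\hat p_k(y)$, both $(\hat Q\eta)_j$ and $(\hat P_j-P_n)Z$ integrate to zero against $\hat p_j$. Hence (2.2) and (2.3) together are equivalent to

$$
[(I+\hat Q)\hat g]_j=(\hat P_j-P_n)Z,\qquad1\le j\le d.\tag{A.4}
$$

Lemma 3 gives existence and uniqueness.

Split $Q=Q_-+Q_+$ into the terms with $k<j$ and $k>j$, and split $\hat Q$ in the same way. Integration against $\hat p_j$ shows that every iterate satisfies (2.3). The errors $e^{[r]}=\hat g^{[r]}-\hat g$ therefore obey

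$$
e^{[r]}=\hat\Gamma e^{[r-1]},\qquad\hat\Gamma=-(I+\hat Q_-)^{-1}\hat Q_+ .
$$

The inverse is a polynomial in $\hat Q_-$, because $\hat Q_-^d=0$. By Lemma 3, $\|\hat\Gamma-\Gamma\|=o_p(1)$, where $\Gamma=-(I+Q_-)^{-1}Q_+$ is compact.

Let $\Gamma\eta=\lambda\eta$ with $\langle\eta,\eta\rangle=1$, and put $z=\langle Q_-\eta,\eta\rangle$. Since $Q_+$ is the adjoint of $Q_-$ for this inner product, $\lambda(1+z)=-\bar z$. By Lemma 1,

$$
|1+z|^2-|z|^2=\langle(I+Q)\eta,\eta\rangle>0,
$$

so $|\lambda|<1$. Thus $\Gamma$ has spectral radius below one, and $\|\Gamma^s\|<1/2$ for some fixed $s$.

With probability tending to one, $\|\hat\Gamma^s\|\le1/2$ as well. On $\mathcal E_n$ the kernels $\hat q_{jk}$ are bounded, so $\hat\Gamma$ maps $L_2$ into $\mathcal B$ with bounded norm. This proves the first inequality with $\tau=2^{-1/s}$.

Under the additional assumptions, Lemma 4 gives $\max_i\|Z_i\|_\infty\le r_0+1$ with probability tending to one. Then (A.4) bounds $\hat g$ by a constant, uniformly in $u$, and (3.2) follows. ∎

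### A.3. Proof of Theorem 2

We suppress $u$. All bounds are uniform over $u,x\in[0,1]$, and we work on $\mathcal E_n$. Let $G_j$ be the result of applying $S$ to the first argument of $g_j$, and set

$$
\theta_j=T_jG_j,\qquad\rho_j=G_j-U_j\theta_j,\qquad W_j=\tilde g_j^{A,1}.
$$

Thus $\theta_j$ is an average of $g_j$ under a product probability measure on a window with half-widths $h_0$ and $h_j$. Taylor's formula gives

$$
\theta_j=g_j+\gamma_j+o(h_0^2+h^2).\tag{A.5}
$$

By (C), $G_j'=g_j^{(0,1)}+o(1)$ and $G_j''=O(1)$. In particular,

$$
G_j(z)-\theta_j(x)=O(h)\ \text{ for }|z-x|\le h_j,\qquad\rho_j=O(h).\tag{A.6}
$$

*Step 1: An exact identity.* The definitions of $\hat p_{jk}$ and $\hat p_k$ give

$$
(\hat Q\theta)_j=(\hat P_j-P_n)\sum_{k\ne j}(U_k\theta_k)(X_k).
$$

With $D_{ij}=\delta_{ni}+\sum_{k\ne j}\rho_k(X_{i,k})$, model (2.1) gives

$$
Z_i-\sum_{k\ne j}(U_k\theta_k)(X_{i,k})=Sg_0+G_j(X_{i,j})+S\varepsilon_i+D_{ij}.
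$$

The operator $\hat P_j-P_n$ removes $Sg_0$, and $\hat P_jS\varepsilon=W_j$. Subtracting $(I+\hat Q)(\theta+W)$ from (A.4), we obtain

$$
\begin{aligned}
[(I+\hat Q)(\hat g-\theta-W)]_j(x)={}&\hat P_j[G_j(X_j)-\theta_j(x)+D_j](x)-P_nD_j\\
&-P_n[G_j(X_j)+S\varepsilon]-(\hat QW)_j(x).
\end{aligned}\tag{A.7}
$$

*Step 2: The second line is negligible.* The variables $G_j(X_{i,j})+S\varepsilon_i$ are centered, and bounded by (3.1). Their average is $O_p(s_n)$ by (A.1). Next,

$$
(\hat QW)_j(x)=\frac1n\sum_iw_{ij}(x)S\varepsilon_i,\qquad w_{ij}(x)=\sum_{k\ne j}\int\frac{\hat q_{jk}(x,y)}{\hat p_k(y)}K_k(y,X_{i,k})\,dy .
$$

The weights depend only on the predictors. On $\mathcal E_n$ they are bounded by a constant and have Lipschitz constant $O(h^{-3})$. Applying (A.1) conditionally on the predictors gives $\hat QW=O_p(s_n)=o_p(h^2)$.

*Step 3: The first line is the bias.* By Lemma 4 we may replace each $\delta_{ni}$ by $\delta_{ni}1_{\mathcal A_i}$, since with probability tending to one nothing changes. The new functions are $O(a_n)$ and have Lipschitz constant $O(h_0^{-2})$.

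By (A.6), the summands in the numerator of the $\hat P_j$ term and in $P_nD_j$ are then $O(1+a_n/h)$. By (A.1), both averages equal their expectations up to

$$
O_p(s_n+a_ns_n/h)=o_p(h^2+a_n).
$$

For $C\ge C_0$, the event $\mathcal A_i$ is contained in $\{\|\delta_{ni}\|_\infty\le Ca_n\}$. Replacing $1_{\mathcal A_i}$ by the indicator of this larger event changes the expectations by

$$
O\Big(\frac{a_n}{nh}\sum_iP(\mathcal A_i^c)\Big)=o(a_n).
$$

The parts involving $\delta_{ni}$ are now the two expectations that appear in $\tilde\Delta_j^A$.

The remaining expectations follow from Lemma 5. First, by (A.2),

$$
\begin{aligned}
E[K_j(x,X_j)(G_j(X_j)-\theta_j(x))]&=\mu_{0,j}(x)\operatorname{cov}_j(G_j,p_j)(x)\\
&=\mu_{0,j}(x)\,h_j^2v_j(x)g_j^{(0,1)}(u,x)p_j'(x)+o(h^2).
\end{aligned}
$$

Second, by (A.3) with $\phi=G_k$ and $\psi=p_{jk}(z,\cdot)$, and the continuity of $p_{jk}^{(0,1)}$,

$$
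\begin{aligned}
E[K_j(x,X_j)\rho_k(X_k)]&=\int K_j(x,z)\int p_{jk}(z,y)\rho_k(y)\,dy\,dz\\
&=\mu_{0,j}(x)\,\mu_2h_k^2\int g_k^{(0,1)}(u,y)p_{jk}^{(0,1)}(x,y)\,dy+o(h^2).
\end{aligned}
$$

Third, (A.3) with $\psi=p_k$ gives $E\rho_k(X_k)=\nu_k+o(h^2)$.

All these expectations are $O(a_n+h^2)$. By Lemma 3, replacing the denominator $\hat p_j$ by $\mu_{0,j}p_j$ therefore costs $o_p(a_n+h^2)$. Hence the right side of (A.7) equals

$$
\tilde\Delta_j^A+\tilde\Delta_j^B-\sum_{k\ne j}\nu_k+o_p(a_n+h^2).
$$

*Step 4: Inversion.* The leading terms in the last display are $O(a_n+h^2)$. Applying $(I+\hat Q)^{-1}$, which does not depend on $u$, and using Lemma 3 and (3.3), we find

$$
\hat g-\theta-W=\Delta^A+\Delta^B+o_p(a_n+h^2).
$$

Together with (A.5), this proves the theorem. ∎

### A.4. Proof of Theorem 3

Multiply the expansion of Theorem 2 by $n^{2/5}$. The remainder and the term $\Delta^A=O(a_n)$ vanish in the limit. At interior points,

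$$
n^{2/5}\gamma_j\to\tfrac12c_0^2\lambda_2g_j^{(2,0)}+\tfrac12c_j^2\mu_2g_j^{(0,2)}.
$$

The functions $\zeta_n=(I+Q)(n^{2/5}\Delta^B-\beta)$ are uniformly bounded and tend to zero pointwise on $(0,1)$. By dominated convergence, $\|Q\zeta_n\|_\infty\to0$. Therefore

$$
n^{2/5}\Delta^B-\beta=\zeta_n-(I+Q)^{-1}Q\zeta_n\to0\quad\text{pointwise on }(0,1).
$$

It remains to consider

$$
n^{2/5}\hat p_j(x_j)\tilde g_j^{A,1}(u,x_j)=\sum_{i=1}^nn^{-3/5}K_j(x_j,X_{i,j})S\varepsilon_i(u).
$$

The summands are iid, centered and uniformly $O(n^{-2/5})$. By (M′), the variance of the sum tends to $c_j^{-1}p_j(x_j)\sigma_j^2(u,x_j)\int_{-1}^1K^2$. For $j\ne k$, the covariance of the two sums is $O(n^{-1/5})$, because $p_{jk}$ and $\varepsilon$ are bounded. The multivariate Lindeberg theorem and $\hat p_j(x_j)\to p_j(x_j)$ in probability complete the proof. ∎
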